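# A Phase Transition at Step-Size Doubling for Policy Mirror Descent with General Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Mirror Policy Optimization (AMPO) runs policy mirror descent with one parameterized function, which it repeatedly refits to the current Q-function plus a multiple of itself. Its guarantees assume that all these regressions are accurate. We ask whether it is enough for the class to approximate the Q-functions and their mixtures, to accuracy $\delta$. The answer depends on the ratio $\rho$ of consecutive step-sizes. For every scale-invariant class, AMPO reaches an error floor of order $z$, the positive root of $z^3+(1-2/\rho)z=\delta$. As $\delta\to0$, this floor is of order $\delta$ for $\rho>2$ and $\delta^{1/3}$ for $\rho=2$, and it does not vanish for $\rho<2$. We prove a matching lower bound for all $\rho$ and $\delta$. It holds for arbitrarily wide shallow ReLU networks, with exact Q-functions and globally optimal regression.

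## 1 Introduction

Policy mirror descent (PMD) with geometrically increasing step-sizes converges linearly for tabular [10] and log-linear [13] policies. With the entropy mirror map, its logits are a weighted sum of all past Q-functions. A linear class can store this sum, while a neural network of fixed size generally cannot.

Alfano, Yuan and Rebeschini [1] addressed this with AMPO, which compresses the sum back into the class after every iteration by least squares. They prove linear convergence up to the largest regression error. They regard a small regression error as a form of realizability, and support it for neural networks by universal approximation [1, Appendix G].

However, each regression target contains the previous fit. Approximation theorems cover regular functions, and the best fit to a regular function need not be regular. This suggests a question: *if the class approximates everything that exact PMD would need to store, does AMPO find a good policy?*

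We answer it for the entropy and for the other $\omega$-potential mirror maps with $\omega=0$. Let $\eta_{t+1}=\rho\eta_t$, and let the class approximate all mixtures of Q-functions to accuracy $\delta$. The worst-case error floor has the following order.

| Step-size ratio | Error floor |
|---|---|
| $\rho>2$ | $\min\{\rho\delta/(\rho-2),\ \delta^{1/3}\}$ |
| $\rho=2$ | $\delta^{1/3}$ |
| $1\le\rho<2$ | $\delta^{1/3}+\sqrt{2-\rho}$ |

The upper bound (Theorem 4.3) assumes neither convexity of the class nor closure under the update. It rests on an inequality for projections onto non-convex cones (Lemma 4.1).

The lower bound (Theorem 4.5) holds for ReLU networks on MDPs that require no exploration. The last row of the table includes constant step-sizes, which the experiments of [1] use. It also includes the slowest geometric schedule of [1] whenever the mismatch coefficient exceeds 2. For these schedules, no positive accuracy $\delta$ is small enough to guarantee a near-optimal policy. Appendix A compares our results with the literature.

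## 2 Preliminaries

Let $(\mathcal S,\mathcal A,P,r,\gamma,\mu)$ be a discounted MDP with finitely many actions and rewards in $[0,1]$. A policy $\pi$ has value function $V^\pi$, Q-function $Q^\pi$ and normalized discounted state distribution $d^\pi_\mu$. Superscripts $t$ and $\star$ refer to the iterate $\pi^t$ and to an optimal policy, and $\mathrm{gap}_t=V^\star(\mu)-V^t(\mu)$. We fix a distribution $v$ on $\mathcal S\times\mathcal A$. Norms and distances are those of $L_2(v)$.

### 2.1 Approximate Mirror Policy Optimization

Let $\phi:(-\infty,u)\to(0,\infty)$ be an increasing $C^1$-diffeomorphism with $\int_0^1|\phi^{-1}|<\infty$. This is an $\omega$-potential [6] with $\omega=0$. Its mirror map is $h(p)=\sum_a\int_1^{p_a}\phi^{-1}$, with Bregman divergence $\mathcal D_h$. Examples are the negative entropy and the negative Tsallis entropies of index in $(0,1)$.

A function $x$ on $\mathcal S\times\mathcal A$ induces the policy $\pi[x](a\mid s)=\phi(x(s,a)+\lambda_s)$, where $\lambda_s$ normalizes.

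Let $\mathcal F\subset L_2(v)$ be a *cone*, that is, a set closed under multiplication by nonnegative scalars. Every architecture with an unconstrained linear output layer gives a cone. Let $\eta_t=\eta_0\rho^t$ with $\rho\ge1$. Starting from $f^0=0$ and the uniform policy, AMPO sets

$$f^{t+1}\in\operatorname*{argmin}_{f\in\mathcal F}\big\|f-Q^t-\rho^{-1}f^t\big\|,\qquad \pi^{t+1}=\pi[\eta_tf^{t+1}].\tag{1}$$

This is the implemented form of the algorithm [1, Equations (14) and (17)], in which $\lambda_s$ is dropped from the target. A *run* is any sequence of minimizers in (1).

It is convenient to rescale. Put $\Lambda_t=\sum_{i<t}\eta_i$, $\alpha_t=\eta_t/\Lambda_{t+1}$, $\beta_t=1-\alpha_t$, $g^0=0$ and $g^{t+1}=\alpha_tf^{t+1}$. Since $\mathcal F$ is a cone, (1) is equivalent to

$$y^t=\beta_tg^t+\alpha_tQ^t,\qquad g^{t+1}\in\operatorname*{argmin}_{g\in\mathcal F}\|g-y^t\|,\qquad\pi^t=\pi[\Lambda_tg^t].\tag{2}$$

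With $\beta=1/\rho$, we have $\beta_0=0$, $\beta_t\le\beta$, $\beta_t\to\beta$ and $\alpha_t\ge1/(t+1)$.

## 3 Expressiveness without closure

Without the projection in (2), each $g^t$ with $t\ge1$ would be a mixture of Q-functions. This motivates a condition that involves only the class, the MDP and $v$.

**Definition 3.1.** Let $\delta\in(0,1]$. The class $\mathcal F$ is *$\delta$-expressive* if $\operatorname{dist}(q,\mathcal F)\le\delta/(1-\gamma)$ for every convex combination $q$ of Q-functions of stationary policies.

**Example 3.2 (Neural networks).** Given features $X(s,a)\in\mathbb R^d$, let $\mathcal N_m$ be the class of networks $c^\top\sigma(WX(s,a)+b)$ with $m$ ReLU units. If all Q-functions lie in a convex set, such as a Hölder or Barron ball, an approximation theorem for that set gives expressiveness.

Alternatively, suppose each $Q^\pi$ is within $\delta_0/(1-\gamma)$ of $\mathcal N_m$. Averaging $L$ independent draws from a mixture, as in Maurey's argument [3], shows that $\mathcal N_{Lm}$ is $(\delta_0+L^{-1/2})$-expressive.

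**Remark 3.3 (Two easy cases).** If a $\delta$-expressive cone is convex, it is closed under sums. The residual in (1) is then at most $\delta/(1-\gamma)$ for every $\rho$. For the Euclidean mirror map, the target in [1, Equation (15)] is $Q^t+\pi^t/\eta_t$, so the residual is at most $\delta/(1-\gamma)+1/\eta_t$. The transition below therefore depends on both the class and the mirror map.

Throughout, $z=z(\rho,\delta)$ is the unique positive root of

$$z^3+(1-2/\rho)\,z=\delta.\tag{3}$$

Up to absolute constants, $z$ is given by the table in Section 1.

## 4 Theoretical analysis

The following lemma bounds how far one refit can move away from a well-approximated convex set.

**Lemma 4.1.** *In a Hilbert space, let $\mathcal F$ be a cone. Let $\mathcal K$ be a closed convex set containing $0$, with $\operatorname{dist}(q,\mathcal F)\le\delta$ for all $q\in\mathcal K$. Let $\|y\|\le1$, and let $g$ be a nearest point to $y$ in $\mathcal F$. Put $d=\operatorname{dist}(y,\mathcal K)$ and $e=\operatorname{dist}(g,\mathcal K)$. Then $\|g\|\le1$, $\|g-y\|\le d+\delta$, and*

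$$e\le d+(d+\delta)\sqrt{1-e^2}.$$

The proof is in Appendix B. The triangle inequality alone gives $e\le2d+\delta$, with the factor 2 familiar from non-convex projected gradient methods [2, 8]. The square root comes from scale invariance, and it determines the floor when $\rho\le2$.

### 4.1 Convergence for scale-invariant parameterizations

We first bound the regression error, whose smallness is Assumption (A1) of [1].

**Proposition 4.2.** *If $\mathcal F$ is a $\delta$-expressive cone, every run satisfies, for all $t\ge0$,*

$$\big\|f^{t+1}-Q^t-\rho^{-1}f^t\big\|\le\frac{2z}{\alpha_t(1-\gamma)}.$$

We keep the other two assumptions of [1].

**(A2)** (*Concentrability*). For all $t$, $\mathbb E_v[(d(s)\pi(a\mid s)/v(s,a))^2]\le C_v$ for $(d,\pi)$ equal to each of $(d^\star_\mu,\pi^\star)$, $(d^\star_\mu,\pi^t)$, $(d^{t+1}_\mu,\pi^{t+1})$ and $(d^{t+1}_\mu,\pi^t)$.

**(A3)** (*Distribution mismatch*). For all $t$, $d^\star_\mu\le\nu\,d^t_\mu$.

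We may always enlarge $\nu$. Write $\mathcal D_t=\mathbb E_{s\sim d^\star_\mu}\mathcal D_h(\pi^\star_s,\pi^t_s)$.

**Theorem 4.3.** *Let $\mathcal F$ be a $\delta$-expressive cone, and let (A2) and (A3) hold with $\nu\ge3$. For every $\rho\ge1$ and $T\ge0$,*

$$\mathrm{gap}_T\le\frac1{1-\gamma}\Big(1-\frac1\nu\Big)^T\Big(1+\frac{\mathcal D_0}{\eta_0(\nu-1)}\Big)+\frac{12(1+\nu)\sqrt{C_v}}{(1-\gamma)^2}\,z(\rho,\delta).$$

For example, tripling the step-size at each iteration gives $z\le3\delta$. For $\rho<3/2$ the bound is trivial. Theorem 4.5 shows that the worst-case floor is then indeed of constant order.

**Intuition.** Let $e$ be the distance from the iterate to the mixtures of Q-functions. Averaging with $Q^t$ divides $e$ by $\rho$. Refitting can double it and add $\delta$. Projection onto a cone also shrinks the iterate, which removes a term of order $e^3$. The balance $e\approx2e/\rho+\delta-e^3$ is Equation (3).

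**Remark 4.4 (Inexact regression).** Suppose only that $\|g^{t+1}-y^t\|\le L\operatorname{dist}(y^t,\mathcal F)+\varepsilon_{\rm stat}/(1-\gamma)$, as in an oracle inequality for a sample-based solver. If $\rho>1+L$, Theorem 4.3 holds with $z$ replaced by $(L\delta+\varepsilon_{\rm stat})/(1-(1+L)/\rho)$. See Appendix B.2.

### 4.2 Lower bound for neural network parameterization

Call an MDP with a distribution $v$ *simple* if:

- it is finite, with two actions and $\gamma=0.9$;
- its transitions do not depend on the action;
- (A2) and (A3) hold for all policies with $C_v=2$ and $\nu=1$.

**Theorem 4.5.** *There is an absolute constant $c_0>0$ with the following property. For every $\phi$, $\eta_0>0$, $\rho\ge1$ and $\delta\in(0,1]$, there is a time $T_0$ such that:*

*(a) There are a simple MDP and a $\delta$-expressive finite union of linear subspaces on which every run has $\mathrm{gap}_t\ge c_0z$ for all $t\ge T_0$.*

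*(b) For every $T\ge T_0$ and every sufficiently large width $m$, there are a simple MDP and features $X$ such that $\mathcal N_m$ is $\delta$-expressive and every run on $\mathcal N_m$ has $\mathrm{gap}_t\ge c_0z$ for $T_0\le t\le T$.*

*Runs exist in both cases.*

With two actions, $\mathcal D_0$ is bounded in terms of $\phi$ alone. The two theorems therefore give the following.

**Corollary 4.6.** *Fix $\phi$ and $\eta_0$. Let $G_T$ be the supremum of $\mathrm{gap}_T$ over simple MDPs, $\delta$-expressive classes of shallow ReLU networks, and runs. Then $\limsup_TG_T$ equals $z(\rho,\delta)$ up to absolute constant factors.*

**Proof idea.** By (2), $g^{t+1}$ is no farther from $Q^t$ than $g^t$ was. An error can thus keep growing only if the Q-function keeps moving. We make the error itself cause this movement. The full proof is in Appendices C and D.

*Step 1.* We split the states into many cells. The class consists of an accurate subspace and a chain of subspaces that are wrong on more and more cells. A perturbation of the reward of order $\delta$ makes the regression prefer the chain. Equation (3) is the condition under which this preference persists.

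*Step 2.* Wrong logits in a cell lower the Q-function there. The cheapest way to fit this drop is to advance along the chain, which corrupts the next cell. The error spreads in this way to a constant fraction of the states.

*Step 3.* We encode each subspace in its own block of input coordinates. Decoding one block takes almost all $m$ units, so $\mathcal N_m$ behaves like the union of the subspaces.

## 5 Conclusion

We determined the worst-case error floor of AMPO as a function of the expressiveness of the class and the growth of the step-sizes. The floor is proportional to the approximation error exactly when the step-sizes more than double.

Our results concern a fixed regression distribution, and we do not claim sharp dependence on $\gamma$, $\nu$ or $C_v$. The ReLU construction uses large weights and an input dimension that grows with the width. Whether the transition also occurs in fixed dimension, or under gradient training, remains open.

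# Appendix

## A Related work

**PMD under closure.** The analyses in [1, 7, 11] allow general classes but assume that every update is fitted accurately. For AMPO, Proposition 4.2 derives this from a property of the class. Theorem 4.5 shows that for $\rho<2$ no such derivation can give an error that vanishes with $\delta$. This does not contradict [1, Theorem 4.3], whose regression error becomes large in our examples.

**Avoiding closure assumptions.** Sherman et al. [9] point out that closure conditions depend on the algorithm. They replace them by gradient dominance and obtain sublinear rates for convex policy classes. Xu et al. [12] restrict their networks to be approximately Lipschitz, so that the next target is again approximable. StaQ [4] avoids refitting by storing several past critics. We analyze the unmodified single-network update on an arbitrary cone.

**Non-convex projections.** It is known that a non-convex projection can cost a factor 2, so that a contraction below $1/2$ suffices for convergence [2, 8]. Remark 4.4 uses this mechanism. The passage from regression error to value in Appendix B.3 is the argument of [10, 1]. To our knowledge, Lemma 4.1, the floor (3) and both lower bounds are new.

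## B Deferred proofs for the upper bound

### B.1 Proof of Lemma 4.1

Minimality along the ray through $g$ gives $\langle g-y,g\rangle=0$, so $\|g\|\le\|y\|\le1$. The triangle inequality gives $\|g-y\|\le d+\delta$.

Assume $e>0$. Let $k$ and $q$ be the projections of $g$ and $y$ onto $\mathcal K$, and let $n=(g-k)/e$. Then $\langle n,k'-k\rangle\le0$ for all $k'\in\mathcal K$. Taking $k'=0$ gives $\langle n,g\rangle\ge e$. The component of $n$ orthogonal to $g$ therefore has norm at most $\sqrt{1-e^2}$. Since $g-y$ is orthogonal to $g$,

$$e=\langle n,g-y\rangle+\langle n,y-q\rangle+\langle n,q-k\rangle\le(d+\delta)\sqrt{1-e^2}+d.\qquad\square$$

### B.2 Proof of Proposition 4.2

Multiply all functions by $1-\gamma$, and let $\mathcal K$ be the closed convex hull of $0$ and the Q-functions. Since $\mathcal F$ is a cone, every point of $\mathcal K$ is within $\delta$ of it. Lemma 4.1 and induction give $\|y^t\|\le1$.

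We must show that $\|g^{t+1}-y^t\|\le2z$. This residual is at most 1 because $0\in\mathcal F$, so assume $z<1/2$.

Let $e_t=\operatorname{dist}(g^t,\mathcal K)$, so that $e_0=0$. By convexity, $\operatorname{dist}(y^t,\mathcal K)\le\beta e_t$. Equation (3) reads $2\beta z+\delta=z+z^3$. If $e_t\le2z<e_{t+1}$, then Lemma 4.1 gives

$$e_{t+1}\le2\beta z+(2\beta z+\delta)(1-2z^2)=2z(1-z^4)-\delta<2z,$$

a contradiction. Hence $e_t\le2z$ for all $t$, and the residual is at most $2\beta z+\delta\le2z$. $\square$

In the setting of Remark 4.4, the residual is at most $L\beta e_t+L\delta+\varepsilon_{\rm stat}$. Thus $e_{t+1}\le(1+L)\beta e_t+L\delta+\varepsilon_{\rm stat}$. Both $e_t$ and the residual are bounded by the fixed point of this recursion, and the next proof applies unchanged.

### B.3 Proof of Theorem 4.3

If $\rho<3/2$, then $z^2>1/3$. Since $C_v\ge1$, the bound exceeds $1/(1-\gamma)$ and holds trivially.

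Let $\rho\ge3/2$, so that $\alpha_t\ge1/3$ and $\rho\ge\nu/(\nu-1)$. Put $q^t=f^{t+1}-f^t/\rho$. Proposition 4.2 gives $\|q^t-Q^t\|\le\varepsilon:=6z/(1-\gamma)$.

The vector $\nabla h(\pi^{t+1}_s)-\nabla h(\pi^t_s)$ equals $\eta_tq^t_s$ up to an additive constant. So, for every distribution $p$ on $\mathcal A$,

$$\eta_t\langle q^t_s,p-\pi^{t+1}_s\rangle=\mathcal D_h(p,\pi^t_s)-\mathcal D_h(p,\pi^{t+1}_s)-\mathcal D_h(\pi^{t+1}_s,\pi^t_s).$$

The choice $p=\pi^t_s$ shows that $\langle q^t_s,\pi^{t+1}_s-\pi^t_s\rangle\ge0$. The choice $p=\pi^\star_s$ and (A3) then give

$$\mathbb E_{d^\star_\mu}\langle q^t_s,\pi^\star_s-\pi^t_s\rangle\le\nu\,\mathbb E_{d^{t+1}_\mu}\langle q^t_s,\pi^{t+1}_s-\pi^t_s\rangle+\frac{\mathcal D_t-\mathcal D_{t+1}}{\eta_t}.$$

By (A2) and Cauchy–Schwarz, replacing $q^t$ by $Q^t$ costs at most $2(1+\nu)\sqrt{C_v}\,\varepsilon$. Now apply the performance difference lemma [5],

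$$(1-\gamma)\big(V^\pi(\mu)-V^t(\mu)\big)=\mathbb E_{d^\pi_\mu}\langle Q^t_s,\pi_s-\pi^t_s\rangle,$$

to both expectations. With $\Phi_t=\mathrm{gap}_t+\mathcal D_t/((1-\gamma)(\nu-1)\eta_t)$, we obtain

$$\nu\Phi_{t+1}\le(\nu-1)\Phi_t+\frac{2(1+\nu)\sqrt{C_v}\,\varepsilon}{1-\gamma}.$$

Iterating and using $\mathrm{gap}_0\le1/(1-\gamma)$ proves the theorem. $\square$

## C Proof of Theorem 4.5(a)

Below, $\kappa\le1/4$ is a sufficiently small absolute constant, and $C,C_1,C_2\ge1$ are absolute constants independent of $\kappa$. The integers $t_0,n,T_0,N$ will be chosen in this order.

### C.1 The construction

Put $\Delta=z/24$, $\epsilon=\delta/12$ and $\alpha=1-\beta$. Equation (3) gives $z\le4/3$, $\epsilon\le6\Delta$, $\Delta+2\epsilon\le1/4$ and

$$\epsilon+2\beta\Delta=2\Delta(\alpha+z^2).\tag{4}$$

**The MDP.** A state is a triple $(i,\xi,\chi)$. The *cell* $i\in\{0,\dots,n\}$ never changes. The signs $\xi,\chi\in\{\pm1\}$ are drawn uniformly and independently at every step, including the first. Under $\mu$, cell $0$ has mass $1-\kappa$ and every other cell has mass $w=\kappa/n$. The actions are $a=\pm1$, and the reward is $\frac12+r_0$, where

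$$r_0=\tfrac14\xi+(\Delta+\epsilon)a+\epsilon\chi a.$$

Let $\gamma=0.9$, and let $v$ be $\mu$ times the uniform distribution on actions. Every policy has $d^\pi_\mu=\mu$, so the MDP is simple. The action $a=1$ is always optimal. Moreover $Q^\pi=\frac12+r_0+9\bar r^\pi(i)$, where $\bar r^\pi(i)$ is the mean reward of $\pi$ in cell $i$.

**The class.** Let $L_0$ be the space of functions that do not depend on $\chi$. Every mixture of Q-functions is at distance $\epsilon$ from $L_0$, so $L_0$ is $\delta$-expressive.

Write $[x]$ for $x$ clipped to $[0,1]$. For $\tau\in[1,n]$ and $i\ge1$, define

$$U_\tau(i)=2[\tau-i+1],\qquad B_\tau(i)=9\Big[\frac{\tau-i}2\Big],\qquad\Gamma_\tau=r_0+\Delta(U_\tau\chi a-B_\tau),$$

with $U_\tau(0)=B_\tau(0)=0$. Let $\mathcal F$ be the union of $L_0$ and the *chain* of subspaces $\operatorname{span}\{1,\Gamma_\tau\}$, for $\tau\in[1,n]\cap N^{-1}\mathbb Z$.

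**Conventions.** Each subspace contains the constants, which do not affect the policy. In this appendix we therefore work modulo constants, so $\langle\cdot,\cdot\rangle$ is the covariance and $\|\cdot\|$ is the standard deviation.

Call $\psi=u(i)\chi a+b(i)$ *local* if $u(0)=b(0)=0$. A local function is uncorrelated with $\xi$, $a$ and $\chi a\mathbf 1_{i=0}$, and is supported on mass at most $\kappa$. Cauchy–Schwarz gives

$$|\langle\psi,\Gamma_\tau\rangle|\le C\sqrt\kappa\,\Delta\|\psi\|,\qquad|\mathbb E\psi|\le\sqrt{2\kappa}\,\|\psi\|.\tag{5}$$

Directly from the definitions,

$$\langle r_0,\Gamma_\tau\rangle\ge\tfrac1{16},\qquad2\Delta^2w\tau\le\|\Gamma_\tau-r_0\|^2\le C\Delta^2w\tau.\tag{6}$$

### C.2 The run stays on the chain

We show by induction that $g^t=c\,\Gamma_\tau$ for a grid point $\tau=\tau_t$ and a scalar $c$ with

$$|c-1|\le C_1\kappa\Delta^2\le\tfrac14.\tag{7}$$

At $t=0$ we may take $c=\tau=1$, because $\beta_0=\Lambda_0=0$ makes $g^0$ irrelevant.

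**The Q-function.** The mean action under logits $(x,-x)$ is $\varsigma(x)=2p-1$, where $\phi^{-1}(p)-\phi^{-1}(1-p)=2x$. The function $\varsigma$ is continuous, odd and increasing, with limit $1$ at $+\infty$. Under $\pi^t$, the mean reward in cell $i$ is

$$\frac12+\frac{\Delta+2\epsilon}2\,\varsigma\big(\Lambda_tc(\Delta+2\epsilon+\Delta U_\tau(i))\big)+\frac\Delta2\,\varsigma\big(\Lambda_tc\Delta(1-U_\tau(i))\big).$$

Hence $Q^t=r_0-\Delta b(i)$ modulo constants, where $|b|\le C$ and $b$ vanishes wherever $U_\tau$ does. If $1\le i\le\tau+\frac14$, then $U_\tau(i)\ge\frac32$, and so

$$|b(i)-9|\le o_t:=C\big(1-\varsigma(\Lambda_t\Delta/4)\big).\tag{8}$$

The sequence $o_t$ tends to $0$ and does not depend on $n$ or $N$.

Let $E=\|Q^t-\Gamma_\tau\|=\Delta\|U_\tau\chi a+b-B_\tau\|$. Cells $1\le i\le\tau-2$ have $U_\tau=2$ and $B_\tau=9$. The function vanishes on cells $i\ge\tau+1$, and at most three cells lie in between. Therefore

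$$E^2\le C\Delta^2w\tau\le C\kappa\Delta^2,\qquad E^2\le\Delta^2\big(4w\lfloor\tau\rfloor+o_t^2+Cw\big).\tag{9}$$

**The nearest point on the chain.** Put $\bar c=\alpha_t+\beta_tc$. The target is $y=\bar c\,\Gamma_\tau+\alpha_t(Q^t-\Gamma_\tau)$, so its distance to the chain is at most $\alpha_tE$. Let $c'\Gamma_{\tau'}$ be any nearest point on the chain. The residual has the form

$$y-c'\Gamma_{\tau'}=(\bar c-c')r_0+\psi,\qquad\psi\text{ local}.$$

Its $\xi$-coefficient gives $|\bar c-c'|\le4\alpha_tE$, and hence $\|\psi\|\le C\alpha_tE$. The residual is orthogonal to $\Gamma_{\tau'}$, so (5), (6) and the first bound in (9) yield

$$|\bar c-c'|\le C_1\alpha_t\kappa\Delta^2.\tag{10}$$

This defines $C_1$, and its derivation does not use (7). Since $\bar c-1=\beta_t(c-1)$, the scalar $c'$ again satisfies (7).

Next, $c'(\Gamma_{\tau'}-\Gamma_\tau)=(c'\Gamma_{\tau'}-y)+(y-\bar c\,\Gamma_\tau)+(\bar c-c')\Gamma_\tau$. It follows that

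$$\|\Gamma_{\tau'}-\Gamma_\tau\|\le C\alpha_tE.\tag{11}$$

Together with (6) and (9), this gives $\tau'\le C_2\tau$.

**The subspace $L_0$ is strictly farther.** The part of $y$ that is odd in $\chi$ is $(\bar c\epsilon+\beta_tc\Delta U_\tau)\chi a$. With $\underline c=1-C_1\kappa\Delta^2$, the cells $1,\dots,\lfloor\tau\rfloor$ and cell $0$ give

$$\operatorname{dist}(y,L_0)^2\ge w\lfloor\tau\rfloor\,\underline c^2(\epsilon+2\beta_t\Delta)^2+\epsilon^2/4.\tag{12}$$

By (4), as $t\to\infty$,

$$\underline c(\epsilon+2\beta_t\Delta)-2\alpha_t\Delta\ \longrightarrow\ 2\Delta\big(z^2-C_1\kappa\Delta^2(\alpha+z^2)\big).$$

Since $\Delta=z/24$ and $\alpha+z^2\le3$, the limit is positive for small $\kappa$. Choose $t_0$ such that, for all $t\ge t_0$, the left side is positive and $o_t\le\min\{1/10,\epsilon/(4\Delta)\}$.

Now take $n$ large, so that $w$ is small. For $t\ge t_0$, (9) and (12) give $\operatorname{dist}(y,L_0)>\alpha_tE$. For $t<t_0$ we have $\tau\le C_2^{t_0}$, so $E<\epsilon/2$ and the same inequality holds. Every minimizer in (2) thus lies on the chain, which completes the induction.

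### C.3 The error spreads

We claim that, for $t\ge t_0$,

$$\tau'+1/N>\min\{n,\ \tau+\kappa\alpha_t\}.\tag{13}$$

Suppose not. For $x\in(\tau',\tau'+1/N)$, put $j=\lfloor x\rfloor$ and $J=\{j-1,j\}\setminus\{0\}$. The derivative of $\Gamma_x$ in $x$ is

$$\dot\Gamma_x=\Delta\big(2\chi a\,\mathbf 1_{i=j+1}-\tfrac92\mathbf 1_{i\in J}\big),\qquad\mathbb E|\dot\Gamma_x|\le11w\Delta.$$

We bound its covariance with each term of

$$y-c'\Gamma_x=\alpha_t(Q^t-\Gamma_x)+\beta_tc(\Gamma_\tau-\Gamma_x)+(\bar c-c')\Gamma_x.$$

*First term.* Since $j\le\tau+\frac14$, (8) gives $b\ge8.9$ on $J$. Also $U_x\le2$, $B_x\le9$ and $B_x(j)\le4.5$. So

$$\mathbb E[\dot\Gamma_x(r_0-\Delta b-\Gamma_x)]\ge w\Delta^2\big(-4+4.5(4.4-0.1)\big)\ge15w\Delta^2.$$

Centering changes this by at most $C\kappa w\Delta^2$.

*Second term.* If $x>\tau$, then $|\Gamma_\tau-\Gamma_x|\le C\kappa\alpha_t\Delta$ pointwise. If $x\le\tau$, then $\mathbb E[\dot\Gamma_x(\Gamma_\tau-\Gamma_x)]\ge0$, because $U_x$ and $B_x$ are nondecreasing in $x$. In that case the centering term is controlled by (5), (9) and (11):

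$$0\le\mathbb E(\Gamma_x-\Gamma_\tau)\le\mathbb E(\Gamma_{\tau'}-\Gamma_\tau)\le C\kappa\alpha_t\Delta.$$

In both cases, $\langle\dot\Gamma_x,\Gamma_\tau-\Gamma_x\rangle\ge-C\kappa\alpha_tw\Delta^2$.

*Third term.* By (10), its contribution is at most $C\kappa\alpha_tw\Delta^2$ in absolute value.

Altogether, $\langle\dot\Gamma_x,y-c'\Gamma_x\rangle\ge\alpha_tw\Delta^2(15-C\kappa)>0$. Since $c'>0$, the distance $\|y-c'\Gamma_x\|$ strictly decreases from $\tau'$ to the next grid point. This contradicts minimality and proves (13).

Since $\sum_t\alpha_t=\infty$, we can choose $T_0$ with $\sum_{t_0\le t<T_0}\kappa\alpha_t/2\ge n$. Then choose $N\ge2T_0/\kappa$, so that $1/N\le\kappa\alpha_t/2$ for $t<T_0$. By (13), $\tau_{t+1}\ge\min\{n,\tau_t+\kappa\alpha_t/2\}$ for $t_0\le t<T_0$. Thus $\tau_{T_0}=n$, and (13) keeps $\tau_t=n$ afterwards.

For $t\ge T_0$, consider the states with $i\ge1$ and $\chi=-1$, which have mass $\kappa/2$. There $\pi^t$ plays $a=-1$ with probability at least $1/2$, and this action loses reward $2\Delta$. Hence

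$$\mathrm{gap}_t\ge5\kappa\Delta>\kappa z/5.\tag{14}$$

We take $c_0=\kappa/10$. $\square$

## D Proof of Theorem 4.5(b)

### D.1 ReLU networks imitate a union of subspaces

**Lemma D.1.** *Let $\Omega$ be a finite set with a fully supported distribution. Let $L_1,\dots,L_J$ be spaces of functions on $\Omega$, each properly containing the constants, and let $\theta>0$. For all large $m$, there are a finite set $\mathcal X$ and features on $\Omega\times\mathcal X$ such that:*

*(i) $\mathcal N_m$ contains every $L_j$, viewed as functions that ignore $x\in\mathcal X$.*

*(ii) For each $f\in\mathcal N_m$ there is an index $j$ such that, with $f_x=f(\cdot,x)$ and $x$ uniform on $\mathcal X$,*

$$\Pr\big(\|f_x\|_\infty\le1/\theta\ \text{ and }\ \operatorname{dist}(f_x,L_j)>\theta\big)\le\theta.$$

*Proof.* Let the coordinates of $G_j:\Omega\to\mathbb R^{k_j}$ form a basis of $L_j$ modulo constants. Scale them so that $G=(G_1,\dots,G_J)$ has Euclidean norm at most 1 everywhere. Put $k=\sum_jk_j$, $M=m-2$ and $R=4^m$.

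Let $A_j\in\mathbb R^{k_j\times M}$ be a Vandermonde matrix with distinct nodes, and let $A$ be block diagonal with blocks $A_j$. If $c_j\ne0$, then $A_j^\top c_j$ has fewer than $k$ zero entries. Let $x=(x_1,\dots,x_J)$ range over $\mathcal X=\{\pm1,\dots,\pm R\}^{JM}$. The features are

$$X=(x,o),\qquad o=A\sigma(x)+\lambda G,$$

where $\lambda>0$ is small. A function $c_j^\top G_j+b$ equals an affine function of $o$, which takes two units, minus $\lambda^{-1}c_j^\top A_j\sigma(x_j)$, which takes $M$ units. This proves (i).

For (ii), write $\zeta=\mathbf 1[x>0]\in\{0,1\}^{JM}$. Given $\zeta$, the magnitudes of the coordinates of $x$ are independent and uniform on $\{1,\dots,R\}$. We use the following consequence twice.

(∗) Given $\zeta$, an affine function of $x$ with some slope exceeding $2B$ in modulus lies in $[-B,B]$ with probability at most $1/R$.

Fix $m$, and suppose that (ii) fails for networks $f^l$ along a sequence $\lambda_l\to0$. We discard three sets of values of $x$.

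*Changing activations.* A unit with zero weights on $o$ is constant on $\Omega\times\{x\}$. Otherwise, normalize these weights to a unit vector $\omega$. The pre-activation is then within $\lambda$ of a function $\psi(x)=p^\top x+(A^\top\omega)^\top\sigma(x)+b$. So its sign is constant on $\Omega\times\{x\}$ unless $|\psi(x)|\le\lambda$.

By compactness, there is $\varrho>0$, depending only on $A$, such that at least $M-k$ entries of $A^\top\omega$ exceed $2\varrho$ in modulus. In each such coordinate, at least one of the two signs gives $\psi$ a slope exceeding $\varrho$ in modulus. Let $2\lambda<\varrho$. By (∗), all activations are constant on $\Omega\times\{x\}$ outside a set of probability $m(2^{k-M}+1/R)$.

*Steep slopes.* For each of its at most $2^m$ activation patterns, the network equals an affine function $p^\top x+\lambda^{-1}c^\top o+b$. Here $p$ lies in the span $W_l$ of the units' weight vectors on $x$, and $\dim W_l\le m$. If the pattern is constant on $\Omega\times\{x\}$, then $f_x$ equals $c^\top G$ plus a constant.

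Given $\zeta$ and a fixed point of $\Omega$, this affine function has gradient $p+\lambda^{-1}(A^\top c)\odot\zeta$ in $x$. Apply (∗) to every pattern. Outside a further set of probability $2^m/R$, the bound $\|f_x\|_\infty\le1/\theta$ implies

$$\|(A^\top c)\odot\zeta+\lambda p\|_\infty\le2\lambda/\theta.\tag{15}$$

*Exceptional signs.* Pass to a subsequence along which $W_l$ converges to a subspace $W$ with $\dim W\le m$. Choose a set $I$ of at most $m$ coordinates that linearly determine the vectors of $W$. There is a block $j$ such that every other block contains at most $m/2$ coordinates of $I$.

Fix a block $j'\ne j$ and condition on $\zeta_I$. Let $S$ consist of the coordinates of block $j'$ outside $I$, so that $|S|\ge m/2-2$. If $(A^\top c)\odot\zeta\in W$, then

$$(A^\top c)_i\,\zeta_i=\ell_i(c)\qquad(i\in S),$$

for linear forms $\ell_i$ on $\mathbb R^k$ determined by $\zeta_I$. If also $c_{j'}\ne0$, then $\zeta_i=\mathbf 1[\ell_i(c)\ne0]$ for all but at most $k$ indices $i\in S$.

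The set $\{i:\ell_i(c)=0\}$ is determined by a maximal independent subfamily of its forms, so it has at most $(M+1)^k$ possible values. Hence at most $(M+1)^{2k}$ values of $\zeta_S$ admit such a $c$. Outside a set of probability $J(M+1)^{2k}2^{2-m/2}$, we therefore have

$$(A^\top c)\odot\zeta\in W\ \Longrightarrow\ c\text{ is supported on block }j.\tag{16}$$

*Conclusion.* For large $m$, the three probabilities sum to less than $\theta$. Since (ii) fails and $\mathcal X$ is finite, there is one point $x$ that, along a subsequence, is never discarded and satisfies $\|f^l_x\|_\infty\le1/\theta$ and $\operatorname{dist}(f^l_x,L_j)>\theta$. Let $c^l$ be the corresponding coefficients.

Suppose $c^l$ is unbounded. By (15) and (16), some limit $\hat c$ of $c^l/\|c^l\|$ is supported on block $j$. Since $f^l_x$ is bounded, $\hat c^\top G$ is constant, which contradicts the choice of $G_j$.

So $c^l$ is bounded. By (15) and (16), its limit points are supported on block $j$. Thus $\operatorname{dist}(f^l_x,L_j)\to0$, a contradiction. $\square$

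### D.2 Transferring the lower bound

Apply Lemma D.1 to the state-action pairs and the subspaces of Appendix C. Append to the state a component $x$, drawn uniformly from $\mathcal X$ and independently at every step. The resulting MDP is simple. Each of its policies has the same Q-function and gap as its average over $x$ has in the original MDP. By (i), $\mathcal N_m$ is $\delta$-expressive.

Runs exist because $\mathcal N_m$ is closed on a finite set. Indeed, normalizing the output weights to $\pm1$ and fixing all activations writes it as a finite union of polyhedral cones.

Suppose that (b) fails for some $T$ and infinitely many widths $m_l$. Choose the features with $\theta_l\to0$, and choose runs $(g^t_l)$ that violate the bound. We show by induction on $t\le T$ that, along a subsequence, $\|g^t_l-g^t\|\to0$, where $(g^t)$ is a run on $\mathcal F$ in the original MDP.

This is clear at $t=0$. If it holds at time $t$, the averaged policies converge because $\varsigma$ is bounded and continuous. So the targets converge to $y=y^t$. Write $f=g^{t+1}_l$ and $D=\operatorname{dist}(y,\mathcal F)$. By (i),

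$$\mathbb E_x\|f_x-y\|^2\le D^2+o(1).$$

Pass to a subsequence on which the index $j$ in (ii) is constant, and let $g$ be the orthogonal projection of $y$ onto $L_j$. By Markov's inequality and (ii), the event $\mathcal E=\{\operatorname{dist}(f_x,L_j)\le\theta_l\}$ has probability tending to 1. On $\mathcal E$,

$$\|f_x-y\|^2\ge\|f_x-g\|^2+\|g-y\|^2-2\theta_l\|y\|.$$

Taking expectations gives

$$\|g-y\|^2+\mathbb E\big[\mathbf 1_{\mathcal E}\|f_x-g\|^2\big]+\mathbb E\big[\mathbf 1_{\mathcal E^c}\|f_x-y\|^2\big]\le D^2+o(1).$$

Since $\|g-y\|\ge D$, we have $\|g-y\|=D$, and both expectations tend to $0$. Thus $g$ is a valid next iterate on $\mathcal F$, and $\|g^{t+1}_l-g\|\to0$. This completes the induction.

The gaps at times $t\le T$ therefore converge to those of a run on $\mathcal F$. By (14), the limits exceed $2c_0z$ for $T_0\le t\le T$. This contradicts the choice of the runs. $\square$
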